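# Straight Translations of Extremal Collections of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of sets is extremal if arbitrarily small translations can remove its intersection locally. We ask whether these translations can be taken from a single ray when the base points are allowed to change by vanishing amounts. For closed sets in a separable Banach space the answer is positive: it suffices to move one set, along a generic line. The answer is negative in every Banach space of density at least the continuum, even for two closed cones. For reflexive spaces it depends only on the density, and for the Hilbert space $\ell_2(\omega_1)$ it is independent of ZFC. Approximate stationarity, in contrast, can be realised along a ray in every Banach space, with any prescribed step lengths. As applications, we obtain an open mapping theorem and a uniform boundedness principle for set-valued mappings with closed, not necessarily convex, graphs.

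## 1 Introduction

We study the translations that appear in the definition of an extremal collection of sets. This definition and the associated *extremal principle* are due to Kruger and Mordukhovich [11]; see [12] for their role in variational analysis. Cuong and Kruger [5] replaced the common point of the sets by sequences. Cuong, Kruger and Thao [6] then made the sequence of translations part of the data. We work in their model.

Let $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ be nonempty closed subsets of a real Banach space $X$. Put $\widehat\Omega:=\Omega_1\times\dots\times\Omega_n$ and
$$
\zeta(\mathbf y):=\operatorname{dist}\Big(0,\bigcap_{i=1}^n(\Omega_i-y_i)\Big)\in[0,+\infty],\qquad \mathbf y=(y_1,\ldots,y_n)\in X^n .
$$
The following notions come from [6, Section 2].

**Definition 1.1 (Extremality and stationarity).** Let $\sigma_{\mathbf x}=\{\mathbf x^k\}\subset\widehat\Omega$ and $\sigma_{\mathbf a}=\{\mathbf a^k\}\subset X^n\setminus\{0\}$, with $\mathbf a^k\to0$. At $\sigma_{\mathbf x}$ and with respect to $\sigma_{\mathbf a}$, the collection $\{\Omega_1,\ldots,\Omega_n\}$ is

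(i) *extremal*, written $\mathbf E(\sigma_{\mathbf x};\sigma_{\mathbf a})$, if $\liminf_k\zeta(\mathbf x^k+\mathbf a^k)>0$, and *globally extremal* if this lower limit is infinite;

(ii) *stationary*, written $\mathbf S(\sigma_{\mathbf x};\sigma_{\mathbf a})$, if $\alpha(\sigma_{\mathbf x};\sigma_{\mathbf a}):=\limsup_k\|\mathbf a^k\|/\zeta(\mathbf x^k+\mathbf a^k)=0$;

(iii) *approximately stationary*, written $\mathbf{AS}(\sigma_{\mathbf x};\sigma_{\mathbf a})$, if the infimum of $\alpha(\sigma_{\mathbf u};\sigma_{\mathbf a})$ over all $\sigma_{\mathbf u}=\{\mathbf u^k\}\subset\widehat\Omega$ with $\mathbf u^k-\mathbf x^k\to0$ is zero.

When $\sigma_{\mathbf a}$ is not mentioned, the property is required for some $\sigma_{\mathbf a}$. The constant sequence $\mathbf x^k=(\bar x,\ldots,\bar x)$ gives the conventional properties at a point $\bar x\in\bigcap_i\Omega_i$.

The motivating examples of the theory share a feature that the definition does not require. Two sets separated by a hyperplane can be pulled apart along a line crossing it. When a minimisation problem is written as an extremal pair, one set is moved vertically [6, Section 4]. In both cases $\mathbf a^k=t_k\mathbf d$ for a fixed vector $\mathbf d$. *Can every extremal collection be pulled apart in this way?*

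With fixed base points the answer is negative already in the plane (Example 2.2). However, extremality at $\sigma_{\mathbf x}$ is unaffected by vanishing perturbations of $\sigma_{\mathbf x}$ [6, Section 2.2]. It is therefore natural to allow such perturbations.

**Definition 1.2 (Extremal and stationary directions).** A sequence $\sigma_{\mathbf u}=\{\mathbf u^j\}\subset\widehat\Omega$ *accompanies* $\sigma_{\mathbf x}$ if $\mathbf u^j-\mathbf x^{k_j}\to0$ for some integers $k_j\to+\infty$. A vector $\mathbf d\in X^n\setminus\{0\}$ is an *extremal direction* at $\sigma_{\mathbf x}$ if $\mathbf E(\sigma_{\mathbf u};\{t_j\mathbf d\})$ holds for some accompanying sequence $\sigma_{\mathbf u}$ and some *steps* $t_j\downarrow0$. *Stationary directions* are defined with $\mathbf S$ in place of $\mathbf E$.

At a point $\bar x$, the accompanying sequences are simply those with $u_i^j\to\bar x$ for all $i$. An extremal direction makes the collection extremal at a subsequence of $\sigma_{\mathbf x}$, with the translations $\mathbf u^j-\mathbf x^{k_j}+t_j\mathbf d$. Our question concerns the converse.

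**Definition 1.3 (Straightening property).** A Banach space has the *straightening property* if every finite collection of its closed subsets that is extremal at a sequence has an extremal direction at that sequence.

We prove the following results.

(i) Every separable Banach space has the straightening property. One can move just one set along a generic line, with steps from any prescribed set of positive numbers accumulating at zero (Theorem 2.6).

(ii) No Banach space of density at least $\mathfrak c=2^{\aleph_0}$ has the property (Theorem 3.2).

(iii) There is a cardinal $\theta$ such that all spaces of smaller density have the property and no space of larger density does. A reflexive space has it if and only if its density is less than $\theta$. For $\ell_2(\omega_1)$, the question cannot be decided in ZFC (Theorem 3.4 and Corollary 3.5).

(iv) In every Banach space, an approximately stationary collection has a stationary direction, and the steps can be prescribed arbitrarily (Theorem 4.2).

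Assertions (i), (ii), (iv) and the independence statement also hold for the conventional properties at a point, and we have not found them in the literature in that setting either. The closest earlier reduction of translations is Kruger's observation that it is enough to move $n-1$ of the sets [10]; see also [4]. It places no restriction on directions. Directional versions of metric regularity [7,14] ask for one modulus and one neighbourhood on a given set of directions. Here nothing is assumed to be uniform in the direction. The role of density in (iii) contrasts with the extremal principle itself, whose validity with Fréchet normals characterises Asplund spaces [13].

Section 2 contains the positive results on extremal directions. The counterexamples and the density threshold are in Section 3. Section 4 treats stationary directions and the applications to set-valued mappings, and Section 5 records what is left open.

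### Preliminaries

Products carry the maximum norm, $B_r(x)$ is an open ball, and $\mathbb B_X:=B_1(0)$. The notation $t_j\downarrow0$ means that $t_j>0$ and $t_j\to0$. For $v\in X$, we put $\Delta v:=(v,\ldots,v)\in X^n$ and let $e_i(v)\in X^n$ have $v$ in the $i$th place and zeros elsewhere. Then
$$
\zeta(\mathbf y)=\inf\{\|v\|\mid \mathbf y+\Delta v\in\widehat\Omega\},\qquad \zeta(\mathbf y)\le\zeta(\mathbf y+\Delta v)+\|v\|. \tag{1.1}
$$

*Cardinals and category.* The *density* $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$. For an infinite cardinal $\kappa$, a set is *$\kappa$-meagre* if it is a union of at most $\kappa$ nowhere dense sets. The least $\kappa$ for which $\mathbb R$ is $\kappa$-meagre is denoted by $\operatorname{cov}(\mathcal M)$. The same cardinal is obtained if $\mathbb R$ is replaced by any nonzero separable Banach space, and $\aleph_1\le\operatorname{cov}(\mathcal M)\le\mathfrak c$.

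Martin's axiom (MA) implies $\operatorname{cov}(\mathcal M)=\mathfrak c$, and the continuum hypothesis (CH) implies MA. Both CH and $\mathrm{MA}+\neg\mathrm{CH}$ are consistent with ZFC if ZFC is consistent. See [2] for these facts.

*Classical theorems.* We use three further results.

- (Kuratowski–Ulam; see [9, Section 8.K].) If a finite product of subsets of separable metric spaces is meagre in the product space, then one of the factors is meagre.
- (Bartle–Graves [1].) A bounded linear surjection between Banach spaces has a continuous right inverse vanishing at zero.
- (Toruńczyk [18].) Infinite-dimensional Banach spaces of equal density are homeomorphic.

## 2 Extremal directions

Throughout this section, we fix $\sigma_{\mathbf x}=\{\mathbf x^k\}\subset\widehat\Omega$ and a set $T\subset(0,+\infty)$ with $\inf T=0$.

### 2.1 Neutral vectors

Call $\mathbf d\in X^n$ *$T$-neutral* if it is not an extremal direction at $\sigma_{\mathbf x}$ with steps in $T$. In particular, zero is $T$-neutral. When $T=(0,+\infty)$, we say *neutral*.

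**Lemma 2.1.** *A vector $\mathbf d$ is $T$-neutral if and only if*
$$
\zeta(\mathbf x^{k_j}+\mathbf y^j)\to0\quad\Longrightarrow\quad\zeta(\mathbf x^{k_j}+\mathbf y^j+t_j\mathbf d)\to0 \tag{2.1}
$$
*whenever $k_j\to+\infty$, $\mathbf y^j\to0$ and $T\ni t_j\to0$. Consequently, sums of $T$-neutral vectors are $T$-neutral.*

*Proof.* If (2.1) always holds, apply it to $\mathbf y^j:=\mathbf u^j-\mathbf x^{k_j}$ for an accompanying sequence $\{\mathbf u^j\}$. This shows that $\mathbf d$ is $T$-neutral.

Suppose that (2.1) fails. Then $\mathbf d\ne0$. After passing to a subsequence, the terms on the left are finite and those on the right exceed some $\rho>0$. By (1.1), there are $v^j\to0$ such that $\mathbf u^j:=\mathbf x^{k_j}+\mathbf y^j+\Delta v^j\in\widehat\Omega$, and $\zeta(\mathbf u^j+t_j\mathbf d)\ge\rho-\|v^j\|$. Thus $\mathbf d$ is an extremal direction with steps in $T$.

The assertion about sums follows by applying (2.1) twice. ∎

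Two examples explain the form of Definition 1.2. The first shows that the base points must be allowed to move.

**Example 2.2.** In $X:=\mathbb R^2$, let
$$
\Omega_1:=\mathbb R^2\setminus\{(u,v)\mid u>0,\ u^2<v<3u^2\},\qquad \Omega_2:=\{0\}.
$$
Then $\zeta(y_1,y_2)=\|y_2\|$ if $y_1-y_2\in\Omega_1$, and $\zeta(y_1,y_2)=+\infty$ otherwise. The translations $a_1^k:=(1/k,2/k^2)$, $a_2^k:=0$ make the pair globally extremal at $0$.

Every ray from the origin has an initial segment in $\Omega_1$. Hence, for each $\mathbf d$, we have $\zeta(t\mathbf d)\le t\|\mathbf d\|$ for small $t>0$. The pair is therefore not even stationary at $0$ with respect to any sequence $\{t_k\mathbf d\}$. Nevertheless, $e_1((0,1))$ is an extremal direction: take $u_1^j:=(1/j,1/j^2)$, $u_2^j:=0$ and $t_j:=1/j^2$.

The second example shows that subsequences are needed.

**Example 2.3.** Let $X:=\mathbb R$, $\Omega_1:=[0,1]$ and $\Omega_2:=\{0,1\}$. The extremal directions are given by $d_1<d_2$ at the point $0$, and by $d_1>d_2$ at the point $1$. The pair is extremal at the sequence alternating between $(0,0)$ and $(1,1)$, but no direction serves both its odd and its even terms.

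### 2.2 Straightening in spaces of small density

In infinite dimensions, $\zeta$ need not be lower semicontinuous, so an estimate on a dense set of translations need not extend to its closure. We use a weaker regularity of $\zeta$. For $\kappa=\aleph_0$, the next lemma is the classical theorem that analytic sets have the Baire property. Its proof adapts the usual argument for the Souslin operation; cf. [9, Section 29].

**Lemma 2.4.** *Let $\kappa$ be an infinite cardinal, $M$ a complete metric space with a base of cardinality at most $\kappa$, $Y$ a separable metric space, and $\pi:M\to Y$ continuous. Then there is an open set $G\subset Y$ such that the symmetric difference $\pi(M)\mathbin{\triangle}G$ is $\kappa$-meagre.*

*Proof.* For $U\subset M$, let $O_U$ be the union of all open subsets of $Y$ that meet $\pi(U)$ in a $\kappa$-meagre set, and put $G_U:=Y\setminus\overline{O_U}$. By the Lindelöf property, $O_U\cap\pi(U)$ is $\kappa$-meagre. The boundary of $O_U$ is nowhere dense. Therefore:

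(a) $\pi(U)\setminus G_U$ is $\kappa$-meagre;

(b) no nonempty open subset of $G_U$ meets $\pi(U)$ in a $\kappa$-meagre set, and in particular $G_U\subset\overline{\pi(U)}$.

Take a base $\mathcal U$ of cardinality at most $\kappa$ with $M\in\mathcal U$. For $U\in\mathcal U$ and $j\in\mathbb N$, let $\mathcal U(U,j)$ consist of all $V\in\mathcal U$ with $\overline V\subset U$ and $\operatorname{diam}V<1/j$. These sets cover $U$. Put
$$
R(U,j):=G_U\setminus\bigcup_{V\in\mathcal U(U,j)}G_V .
$$
By (a), applied to the sets $V$, the set $R(U,j)\cap\pi(U)$ is $\kappa$-meagre. By (b), $R(U,j)$ has empty interior. Since it is relatively closed in the open set $G_U$, it is nowhere dense.

Let $y\in G_M$ lie outside all the sets $R(U,j)$. Starting with $U_0:=M$, we can choose $U_j\in\mathcal U(U_{j-1},j)$ with $y\in G_{U_j}\subset\overline{\pi(U_j)}$. The sets $\overline{U_j}$ are nonempty and shrink to a point $z\in M$. Continuity gives $y=\pi(z)$. Thus $G_M\setminus\pi(M)$ is $\kappa$-meagre, and by (a) we can take $G:=G_M$. ∎

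We now show that, after a generic shift, the translations $\mathbf a^k$ cannot increase $\zeta$ asymptotically. The underlying idea is that a null sequence can be shifted into a nonmeagre set with the Baire property. This is the Kestelman–Borwein–Ditor theorem, or *shift-compactness*; see [3,15]. Category arguments of this type in open mapping theorems go back to Pettis [16].

**Proposition 2.5.** *Let $Y$ be a nonzero closed separable subspace of $X^n$, $Y\ni\mathbf a^k\to0$, and $\kappa:=\operatorname{dens}X$. There is a $\kappa$-meagre subset $N$ of $Y$ such that*
$$
\limsup_{k\to+\infty}\zeta(\mathbf x^k+\mathbf a^k+\mathbf y)\le h(\mathbf y):=\limsup_{k\to+\infty}\zeta(\mathbf x^k+\mathbf y)\qquad(\mathbf y\in Y\setminus N). \tag{2.2}
$$

*Proof.* For rational $r>0$ and $m\in\mathbb N$, let
$$
H_{r,m}:=\{\mathbf y\in Y\mid\zeta(\mathbf x^l+\mathbf y)<r\text{ for all }l\ge m\}.
$$
By (1.1), this is the projection onto $Y$ of the set
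$$
\big\{(\mathbf y,\{v^l\})\in Y\times(r\mathbb B_X)^{\mathbb N}\ \big|\ \mathbf x^l+\mathbf y+\Delta v^l\in\widehat\Omega\text{ for all }l\ge m\big\}.
$$
The latter set is closed in $Y\times(r\mathbb B_X)^{\mathbb N}$ with the product topology. It is therefore completely metrisable and has a base of cardinality at most $\kappa$. Lemma 2.4 gives an open set $G_{r,m}\subset Y$ such that $N_{r,m}:=H_{r,m}\mathbin{\triangle}G_{r,m}$ is $\kappa$-meagre. Let $N$ be the union of all the sets $N_{r,m}$ and $N_{r,m}-\mathbf a^k$.

Take $\mathbf y\in Y\setminus N$ with $h(\mathbf y)<+\infty$, and a rational $r>h(\mathbf y)$. Then $\mathbf y\in H_{r,m}$ for some $m$, and hence $\mathbf y\in G_{r,m}$. For all large $k$, the point $\mathbf y+\mathbf a^k$ belongs to $G_{r,m}\setminus N_{r,m}\subset H_{r,m}$. Taking $l=k$ in the definition of $H_{r,m}$ gives $\zeta(\mathbf x^k+\mathbf a^k+\mathbf y)<r$. This proves (2.2). ∎

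**Theorem 2.6 (Straightening).** *Let $\operatorname{dens}X<\operatorname{cov}(\mathcal M)$, and let $\{\Omega_1,\ldots,\Omega_n\}$ be extremal at $\sigma_{\mathbf x}$.*

(i) *For some $i$ and some $d\in X$, the vector $e_i(d)$ is an extremal direction at $\sigma_{\mathbf x}$ with steps in $T$.*

(ii) *If $X$ is separable, there are an index $i$ and a residual set of vectors $d\in X$ for which at least one of $e_i(d)$ and $e_i(-d)$ is such a direction.*

*Proof.* Choose $\sigma_{\mathbf a}$ satisfying $\mathbf E(\sigma_{\mathbf x};\sigma_{\mathbf a})$ and a closed separable subspace $Y\subset X^n$ containing $\sigma_{\mathbf a}$. If $X$ is separable, take $Y:=X^n$. Fix $T\ni s_j\to0$, and let $\kappa$, $N$ and $h$ be as in Proposition 2.5. Let $L$ be the set of all $\mathbf d\in Y$ such that both $\mathbf d$ and $-\mathbf d$ are $T$-neutral. We claim that
$$
L\subset\bigcup_{j}s_j^{-1}N. \tag{2.3}
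$$

Suppose that $\mathbf d\in L$ and $s_j\mathbf d\notin N$ for all $j$. Condition (2.1) with $\mathbf y^j=0$ shows that $\zeta(\mathbf x^{k_j}+s_j\mathbf d)\to0$ for every choice of $k_j\to+\infty$. Hence $h(s_j\mathbf d)\to0$. By (2.2), there are $k_j\ge j$ such that
$$
\zeta(\mathbf x^{k_j}+\mathbf a^{k_j}+s_j\mathbf d)\to0 .
$$
Now apply (2.1) to $-\mathbf d$, with $\mathbf y^j:=\mathbf a^{k_j}+s_j\mathbf d$ and $t_j:=s_j$. We obtain $\zeta(\mathbf x^{k_j}+\mathbf a^{k_j})\to0$, contrary to extremality. This proves (2.3).

Thus $L$ is $\kappa$-meagre in $Y$, and $L\ne Y$ because $\kappa<\operatorname{cov}(\mathcal M)$. Some vector $\mathbf d=\sum_ie_i(d_i)$ is therefore not $T$-neutral. By Lemma 2.1, neither is one of its summands. This proves (i).

If $X$ is separable, put $L_i:=\{d\in X\mid e_i(d)\in L\}$. By Lemma 2.1, the product $L_1\times\dots\times L_n$ is contained in the meagre set $L$. By the Kuratowski–Ulam theorem, some $L_i$ is meagre. This proves (ii). ∎

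## 3 The density threshold

In a space of large density, a very irregular set can be cut into closed pieces, and the pieces can be placed far apart to form a closed set. This device is familiar in nonseparable descriptive set theory; cf. Hansell's example discussed in [15, Section 4]. We apply it to the unit ball of a discontinuous norm.

**Proposition 3.1.** *Let $\varphi$ be a discontinuous linear functional on $X$, and $p(x):=\max\{\|x\|,|\varphi(x)|\}$. Suppose that $K:=\{x\mid p(x)\le1\}$ is a union of at most $\operatorname{dens}X$ closed sets. Then $X$ contains two closed cones that are globally extremal at $0$ and have no extremal direction there.*

*Proof.* Put $\kappa:=\operatorname{dens}X$ and write $K=\bigcup_{\xi<\kappa}K_\xi$ with nonempty closed sets $K_\xi$. The subspace $\ker\varphi$ is dense in $X$, so it is infinite-dimensional and has density $\kappa$. Fewer than $\kappa$ vectors cannot span a dense subspace of it. Riesz's lemma and transfinite induction give $z_\xi\in\ker\varphi$ $(\xi<\kappa)$ with
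$$
\|z_\xi\|=6,\qquad\|z_\xi-z_\eta\|\ge3\quad(\xi\ne\eta).
$$
The closed sets $z_\xi+K_\xi$ are at distance at least $1$ from each other. Hence $C_1:=\bigcup_\xi(z_\xi+K_\xi)$ and $C_2:=\{z_\xi\mid\xi<\kappa\}$ are closed. Both lie in $\{x\mid5\le\|x\|\le7\}$, so the cones $\Omega_i:=\{\lambda x\mid\lambda\ge0,\ x\in C_i\}$ are closed too. We claim that
$$
|\varphi(y_1-y_2)|-\|y_1\|\le\zeta(y_1,y_2)\le6p(y_1-y_2)+\|y_2\|. \tag{3.1}
$$

We have $|\varphi|\le\|\cdot\|$ on $\Omega_1$ and $\varphi=0$ on $\Omega_2$. If $y_i+v\in\Omega_i$ for $i=1,2$, then
$$
|\varphi(y_1-y_2)|=|\varphi(y_1+v)|\le\|y_1\|+\|v\|.
$$
This gives the lower estimate. For the upper one, put $\lambda:=p(y_1-y_2)$ and choose $\xi$ with $y_1-y_2\in\lambda K_\xi$. The vector $v:=\lambda z_\xi-y_2$ satisfies $y_i+v\in\Omega_i$ for $i=1,2$, and $\|v\|\le6\lambda+\|y_2\|$.

Choose $a^k\to0$ with $|\varphi(a^k)|\to+\infty$. By (3.1), $\zeta(a^k,0)\to+\infty$, so the pair is globally extremal at $0$.

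For any sequence $\mathbf y^j\to0$, the estimates (3.1) show that $\zeta(\mathbf y^j)\to0$ if and only if $\varphi(y_1^j-y_2^j)\to0$. By linearity, the latter condition survives the addition of $t_j\mathbf d$ with $\mathbf d$ fixed and $t_j\downarrow0$. By Lemma 2.1, every vector is neutral. ∎

**Theorem 3.2.** *Every Banach space of density at least $\mathfrak c$ contains two closed cones that are globally extremal at $0$ and have no extremal direction there.*

*Proof.* Choose linearly independent functionals $x_j^*\in X^*$ $(j\in\mathbb N)$ and put $Z:=\bigcap_j\ker x_j^*$. The quotient $X/Z$ is infinite-dimensional, so it carries a discontinuous linear functional. Its composition $\varphi$ with the quotient mapping is discontinuous on $X$ and constant on the cosets of $Z$. Thus the set $K$ of Proposition 3.1 meets every coset in a closed set. There are at most $\mathfrak c$ cosets, because $X/Z$ injects into $\mathbb R^{\mathbb N}$. Proposition 3.1 applies. ∎

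Next we show that a counterexample can be transferred between spaces that have no linear structure in common.

**Theorem 3.3 (Transfer).** *Let a Banach space $X_0$ fail the straightening property. If $X$ has a closed subspace $Z$ of infinite codimension with $\operatorname{dens}Z\ge\operatorname{dens}X_0$, then $X$ fails it too.*

*Proof.* Let $\Omega_1,\ldots,\Omega_n\subset X_0$ be closed, satisfy $\mathbf E(\sigma_{\mathbf x};\sigma_{\mathbf a})$, and have no extremal direction at $\sigma_{\mathbf x}$. The symbols $\widehat\Omega$ and $\zeta$ refer to this collection. We encode its translations linearly in $X/Z$, and the variable $v$ of (1.1) topologically in $Z$.

By Theorem 2.6, $X_0$ is nonseparable. Take a closed subspace $Z_0\subset Z$ with $\operatorname{dens}Z_0=\operatorname{dens}X_0$. Toruńczyk's theorem gives a homeomorphism $\pi:Z_0\to X_0$, and we may assume that $\pi(0)=0$. Let $q:X\to W:=X/Z$ be the quotient mapping, and let $\beta$ be a continuous right inverse of $q$ with $\beta(0)=0$.

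Choose a biorthogonal sequence $(w_k,w_k^*)\in W\times W^*$ with $\|w_k\|=1$. Passing to a subsequence of $\{(\mathbf x^k,\mathbf a^k)\}$ preserves our assumptions, so we may suppose that $\sum_kk\|w_k^*\|\|\mathbf a^k\|<+\infty$. Then
$$
\Lambda w:=\sum_kk\langle w_k^*,w\rangle\mathbf a^k
$$
defines a bounded linear operator $\Lambda:W\to X_0^n$ with $\Lambda(w_k/k)=\mathbf a^k$.

Fix a unit vector $\bar z\in Z$ and define
$$
\Gamma:=\big\{\beta(w)+3k\bar z+z\ \big|\ k\in\mathbb N,\ w\in W,\ z\in Z_0,\ \|z\|\le1,\ \mathbf x^k+\Lambda w+\Delta\pi(z)\in\widehat\Omega\big\}.
$$
This set is closed. Indeed, along a convergent sequence in $\Gamma$ the parameters $w$ converge, as one sees by applying $q$. Then $3k\bar z+z$ converges, so $k$ is eventually constant and $z$ converges. The last constraint passes to the limit.

Let $\zeta'$ be the function (1.1) for the pair $\{\Gamma,Z\}$. Put $\tilde{\mathbf x}^k:=(3k\bar z,3k\bar z)\in\Gamma\times Z$ and $R\mathbf y:=\Lambda q(y_1-y_2)$ for $\mathbf y\in X^2$. We claim that, whenever $k_j\to+\infty$ and $\mathbf y^j\to0$,
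$$
\zeta'(\tilde{\mathbf x}^{k_j}+\mathbf y^j)\to0\quad\Longleftrightarrow\quad\zeta(\mathbf x^{k_j}+R\mathbf y^j)\to0. \tag{3.2}
$$
Write $w^j:=q(y_1^j-y_2^j)$, so that $\beta(w^j)\to0$. The assertions in the next two paragraphs hold for large $j$.

Suppose that the left side of (3.2) holds. There are $v^j\to0$ such that $y_2^j+v^j\in Z$ and $3k_j\bar z+y_1^j+v^j\in\Gamma$. The image of the latter point under $q$ is $w^j$. It therefore has a representation $\beta(w^j)+3l_j\bar z+z^j$ as in the definition of $\Gamma$, and
$$
3(l_j-k_j)\bar z+z^j=y_1^j+v^j-\beta(w^j)\to0 .
$$
Hence $l_j=k_j$ and $z^j\to0$. It follows that $\zeta(\mathbf x^{k_j}+\Lambda w^j)\le\|\pi(z^j)\|\to0$.

Suppose that the right side holds. Since $\pi^{-1}$ is continuous, there are $Z_0\ni z^j\to0$ with $\mathbf x^{k_j}+\Lambda w^j+\Delta\pi(z^j)\in\widehat\Omega$. Put $v^j:=\beta(w^j)+z^j-y_1^j$. Then $v^j\to0$, $3k_j\bar z+y_1^j+v^j\in\Gamma$ and $q(y_2^j+v^j)=0$. This gives the left side and proves (3.2).

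The nonzero vectors $\mathbf b^k:=(\beta(w_k/k),0)$ tend to zero and satisfy $R\mathbf b^k=\mathbf a^k$. By (3.2), no subsequence of $\zeta'(\tilde{\mathbf x}^k+\mathbf b^k)$ tends to zero. Thus $\{\Gamma,Z\}$ is extremal at $\{\tilde{\mathbf x}^k\}$.

Finally, let $\mathbf d\in X^2$. The vector $R\mathbf d$ is neutral for the original collection. Since $R$ is bounded and linear, (3.2) and Lemma 2.1 show that $\mathbf d$ is neutral for $\{\Gamma,Z\}$. ∎

These results combine into the following classification.

**Theorem 3.4 (Density threshold).** *There is a cardinal $\theta$ with $\operatorname{cov}(\mathcal M)\le\theta\le\mathfrak c$ such that, for every Banach space $X$:*

(i) *if $\operatorname{dens}X<\theta$, then $X$ has the straightening property, and the extremal direction can be taken in the form $e_i(d)$;*

(ii) *if $\operatorname{dens}X>\theta$, then $X$ fails the property;*

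(iii) *if $\operatorname{dens}X=\theta$, then $X$ fails the property provided that $\theta=\mathfrak c$ or $X$ has a closed subspace of infinite codimension and density $\theta$.*

*Proof.* Let $\theta$ be the least density of a Banach space failing the property. Theorems 2.6 and 3.2 show that $\theta$ exists and satisfies the stated bounds. Assertion (i) follows from this definition and Lemma 2.1.

If $\operatorname{dens}X>\theta$, every closed subspace of density $\theta$ has infinite codimension, so Theorem 3.3 gives (ii). Assertion (iii) follows from Theorems 3.2 and 3.3. ∎

**Corollary 3.5.**

(i) *A reflexive space has the straightening property if and only if its density is less than $\theta$. The same holds for every space of the form $X\times X$.*

(ii) *Under MA, a Banach space has the property if and only if its density is less than $\mathfrak c$. Under CH, the property characterises separability.*

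(iii) *If ZFC is consistent, it does not decide whether $\ell_2(\omega_1)$ has the property.*

*Proof.* In (i), only the density $\theta$ needs attention. In $X\times X$, use the subspace $X\times\{0\}$. If $X$ is reflexive, take a closed separable infinite-dimensional subspace $E\subset X^*$ and let $Z\subset X$ be its annihilator. Then $(X/Z)^*=E$, so $X/Z$ is separable and infinite-dimensional. As $\theta$ is uncountable, $\operatorname{dens}Z=\theta$, and Theorem 3.4(iii) applies.

Under MA we have $\theta=\mathfrak c$, which gives (ii). Thus $\ell_2(\omega_1)$ fails the property under CH and has it under $\mathrm{MA}+\neg\mathrm{CH}$. This proves (iii). ∎

**Remark 3.6.** (i) By Theorem 3.2, parts (ii) and (iii) of the corollary remain true if Definition 1.3 is restricted to pairs of closed cones that are extremal at the origin.

(ii) The inequality $\theta<\mathfrak c$ is consistent as well. Consider the iterated Sacks model over the constructible universe. There $\mathfrak c=\aleph_2$ and the dominating number is $\aleph_1$ [2], so every Borel subset of $\ell_2$ is a union of $\aleph_1$ compact sets. Schilhan [17, Theorem 1.2] proved that in this model every analytic hypergraph on a Polish space has a $\boldsymbol\Delta^1_2$ maximal independent set. Applied to linear dependence, this gives a $\boldsymbol\Delta^1_2$ Hamel basis of $\ell_2$.

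Define a linear functional by $\varphi(b_j):=j\|b_j\|$ on a sequence of distinct basis vectors, and by zero on the remaining ones. The set $\{|\varphi|\le1\}$ is $\boldsymbol\Sigma^1_2$. It is therefore a union of $\aleph_1$ Borel sets [9, Section 38], and hence of $\aleph_1$ compact sets. Proposition 3.1 applies to the composition of $\varphi$ with the orthogonal projection of $\ell_2(\omega_1)$ onto $\ell_2$. Thus $\theta=\aleph_1<\mathfrak c$ in this model.

## 4 Stationary directions and set-valued mappings

The space $X$ is now an arbitrary Banach space. Density plays no role for approximate stationarity, because linear estimates can be summed along a series of translations. The argument uses the iteration of the Banach open mapping theorem in the nonlinear form due to Lyusternik and Graves; cf. [8].

Fix $\sigma_{\mathbf x}$. For $m\in\mathbb N$, define
$$
A_m:=\big\{\mathbf b\in X^n\ \big|\ \zeta(\mathbf u+\mathbf b)\le m\|\mathbf b\|\text{ for all }k\ge m\text{ and }\mathbf u\in\widehat\Omega\cap B_{1/m}(\mathbf x^k)\big\}.
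$$
These sets contain zero and increase with $m$.

**Lemma 4.1.** *Let $\mathbf b^j\in A_m$ $(j\in\mathbb N)$, $s:=\sum_j\|\mathbf b^j\|$, $k\ge m$ and $\mathbf u\in\widehat\Omega$. If $\|\mathbf u-\mathbf x^k\|+(m+2)s<1/m$, then $\zeta(\mathbf u+\sum_j\mathbf b^j)\le(m+1)s$.*

*Proof.* Starting from $\mathbf u^0:=\mathbf u$, choose successively $v^j\in X$ such that
$$
\|v^j\|\le(m+1)\|\mathbf b^j\|,\qquad\mathbf u^j:=\mathbf u^{j-1}+\mathbf b^j+\Delta v^j\in\widehat\Omega .
$$
This is possible at every step, because $\|\mathbf u^{j-1}-\mathbf u\|\le(m+2)s$ keeps $\mathbf u^{j-1}$ in $B_{1/m}(\mathbf x^k)$. By completeness and closedness, $\mathbf u+\sum_j\mathbf b^j+\Delta\sum_jv^j\in\widehat\Omega$. The estimate follows from (1.1). ∎

**Theorem 4.2 (Stationary directions).** *Let $\{\Omega_1,\ldots,\Omega_n\}$ be approximately stationary at $\sigma_{\mathbf x}$.*

(i) *There are an index $i$ and a residual set of vectors $d\in X$ for which at least one of $e_i(d)$ and $e_i(-d)$ is a stationary direction at $\sigma_{\mathbf x}$.*

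(ii) *For every stationary direction $\mathbf d$ and every sequence $\tau_j\downarrow0$, some accompanying sequence $\sigma_{\mathbf u}$ satisfies $\mathbf S(\sigma_{\mathbf u};\{\tau_j\mathbf d\})$. In particular, if $\sigma_{\mathbf x}$ is constant, then $\mathbf{AS}(\sigma_{\mathbf x};\{\tau_j\mathbf d\})$ holds.*

*Proof.* (i) The sets
$$
D_{i,m}:=\{d\in X\mid te_i(d)\in A_m\text{ whenever }|t|\le1/m\}
$$
increase with $m$. Suppose that, for each $i$, one of them is dense in some ball. Then there are $m\in\mathbb N$, $r,c>0$ and $d_1,\ldots,d_n\in X$ such that $B_r(d_i)\subset\overline{D_{i,m}}\cap c\mathbb B_X$ for all $i$.

Let $a\in X$ with $0<\|a\|\le r/(2m)$, and put $t:=2\|a\|/r\le1/m$. Choose $d,d'\in D_{i,m}$ within distance $r/8$ of $d_i+a/t$ and $d_i$, respectively. Both vectors lie in $B_r(d_i)$. Hence $e_i(td),e_i(-td')\in A_m$, and
$$
\|td\|+\|td'\|\le\frac{4c}{r}\|a\|,\qquad\|a-td+td'\|\le\frac12\|a\|.
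$$
Repeating this with the remainders represents $e_i(a)$ as a series of elements of $A_m$ whose norms sum to at most $8c\|a\|/r$. Therefore every $\mathbf a\in X^n$ with $\|\mathbf a\|\le r/(2m)$ has such a representation with norms summing to at most $\gamma\|\mathbf a\|$, where $\gamma:=8nc/r$.

By Lemma 4.1, there is a $\delta>0$ such that
$$
\zeta(\mathbf u+\mathbf a)\le(m+1)\gamma\|\mathbf a\|\qquad\big(k\ge m,\ \mathbf u\in\widehat\Omega\cap B_\delta(\mathbf x^k),\ \|\mathbf a\|<\delta\big).
$$
This contradicts approximate stationarity. Thus, for some $i$, all the sets $D_{i,m}$ are nowhere dense.

Take $d\notin\bigcup_mD_{i,m}$. For one choice of $\mathbf d\in\{e_i(d),e_i(-d)\}$ and infinitely many $m$, there are $t_m\in(0,1/m]$ with $t_m\mathbf d\notin A_m$. For these $m$, we obtain $k_m\ge m$ and $\mathbf u^m\in\widehat\Omega\cap B_{1/m}(\mathbf x^{k_m})$ with $\zeta(\mathbf u^m+t_m\mathbf d)>mt_m\|\mathbf d\|$. Hence $\mathbf d$ is a stationary direction.

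(ii) Fix $m$, and suppose that $\tau_j\mathbf d\in A_m$ for infinitely many $j$. These $\tau_j$ are arbitrarily small, so every $t>0$ is the sum of a series of them, with repetitions allowed. Lemma 4.1 gives $\zeta(\mathbf u+t\mathbf d)\le(m+1)t\|\mathbf d\|$ whenever $k\ge m$, $\mathbf u\in\widehat\Omega$ and $\|\mathbf u-\mathbf x^k\|+(m+2)t\|\mathbf d\|<1/m$. This is impossible for a stationary direction.

Consequently, there are integers $m_j\to+\infty$ with $\tau_j\mathbf d\notin A_{m_j}$ for all large $j$. The definition of $A_{m_j}$ supplies the required points $\mathbf u^j$ and indices $k_j\ge m_j$. ∎

It follows that the counterexamples of Section 3 cannot be made convex.

**Corollary 4.3.** *In any Banach space, a collection of closed convex sets that is extremal at $\sigma_{\mathbf x}$ has an extremal direction there of the form $e_i(d)$.*

*Proof.* Extremality implies approximate stationarity, so Theorem 4.2 gives a stationary direction $\mathbf d=e_i(d)$. Passing to a subsequence, we may assume that $t_j\le1/j$ and $\zeta(\mathbf u^j+t_j\mathbf d)>jt_j$. By (1.1), $\zeta$ is convex, and $\zeta(\mathbf u^j)=0$. Hence $\zeta(\mathbf u^j+j^{-1/2}\mathbf d)\ge j^{1/2}$. ∎

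For set-valued mappings, our results say that openness and metric regularity can be tested one direction at a time.

**Theorem 4.4 (Open mapping and uniform boundedness).** *Let $U,V$ be Banach spaces, let $F:U\rightrightarrows V$ have closed graph, and let $\bar v\in F(\bar u)$. In the limits below, $t\downarrow0$ and $\operatorname{gph}F\ni(u,v)\to(\bar u,\bar v)$.*

(i) *Let $\operatorname{dens}(U\times V)<\theta$; for instance, let $U$ and $V$ be separable. If*
$$
\operatorname{dist}(u,F^{-1}(v+tw))\to0\quad\text{for every }w\in V,
$$
*then $\bar v\in\operatorname{int}F(B_\rho(\bar u))$ for every $\rho>0$.*

(ii) *Without any restriction on density, if*
$$
\limsup\frac{\operatorname{dist}(u,F^{-1}(v+tw))}{t}<+\infty\quad\text{for every }w\in V,
$$
*then $F$ is metrically regular around $(\bar u,\bar v)$. Equivalently, for some $\gamma,\delta>0$,*
$$
\operatorname{dist}(u,F^{-1}(v+a))\le\gamma\|a\|\qquad\big((u,v)\in\operatorname{gph}F\cap B_\delta(\bar u,\bar v),\ \|a\|<\delta\big).
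$$

*Proof.* In $X:=U\times V$, take $\Omega_1:=\operatorname{gph}F$, $\Omega_2:=U\times\{\bar v\}$ and $\bar x:=(\bar u,\bar v)$. For $\mathbf u=((u,v),(u',\bar v))\in\widehat\Omega$ and $\mathbf b=((g_1,w_1),(g_2,w_2))\in X^2$, formula (1.1) gives
$$
\zeta(\mathbf u+\mathbf b)=\max\big\{\|w_2\|,\ \operatorname{dist}(u+g_1,F^{-1}(v+w_1-w_2))\big\}.
$$
Thus the hypothesis in (i) excludes extremal directions at $\bar x$, and the hypothesis in (ii) excludes stationary directions.

If the conclusion in (i) failed, translations of the form $((0,a),(0,0))$ would make the pair extremal at $\bar x$, contrary to Theorem 3.4(i). If the conclusion in (ii) failed, translations of the same form would make it approximately stationary at $\bar x$, contrary to Theorem 4.2(i). ∎

**Remark 4.5.** Every bounded linear surjection satisfies both directional hypotheses, so part (ii) contains the Banach open mapping theorem.

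The density restriction in part (i) cannot be dropped. For the cones of Theorem 3.2, put $F(u):=\Omega_1-u$ if $u\in\Omega_2$, and $F(u):=\emptyset$ otherwise. This mapping has closed graph, and $\operatorname{dist}(0,F^{-1}(v))=\zeta(v,0)$. By (3.1), it satisfies the directional hypothesis in (i) at $(0,0)$, although no bounded set is mapped onto a neighbourhood of zero.

## 5 Conclusions

In separable Banach spaces, the freedom to choose arbitrary translations in the definition of extremality can be exchanged for the freedom to perturb the base points. Translations of one set along one ray then suffice. The same exchange is possible for approximate stationarity in all Banach spaces, whereas for extremality it breaks down at a density threshold $\theta$.

Under Martin's axiom, this gives a complete classification of the spaces with the straightening property. Two points remain open in ZFC. We have not identified $\theta$ with a known cardinal characteristic between $\operatorname{cov}(\mathcal M)$ and $\mathfrak c$. Also, when $\theta<\mathfrak c$, Theorem 3.4 does not cover spaces of density exactly $\theta$ in which every closed subspace of infinite codimension has smaller density, if such spaces exist.
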